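# Client-Level Privacy for Federated Data Shift Estimation: The Limits of Linear Sketches

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Cormode and Ting estimate the total variation distance between federated distributions from noisy linear sketches, protecting one item at a time. We determine how far this can be strengthened to protect everything that a client holds. There are $n$ clients, $d$ possible items, and a privacy parameter $1/n\le\varepsilon\le1$. Privacy must hold for every public hash, and a summary is built without knowing the distribution that it will be compared with.

For linear sketches of any size with log-concave noise, the optimal error is $\Theta(\min\{1,d^{2/3}/(\varepsilon n)\})$, under pure privacy and under $(\varepsilon,\delta)$-privacy with $\delta\ll n^{-3/2}$. Under pure privacy and for $d\le(\varepsilon n)^{1.9}$, other noise improves this to $\Theta(\sqrt d\log d/(\varepsilon n))$, and no summary of the pooled distribution does better. However, one nonlinear step at each client removes the dependence on $d$. With one round of secure aggregation we obtain error $O(\log n/(\varepsilon\sqrt n))$ under pure privacy, and $O(1/(\varepsilon\sqrt n))$ under concentrated privacy. The latter is optimal for $d\ge2n$.

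## 1 INTRODUCTION

A federated system needs to notice when the data of its clients has changed. Cormode and Ting [6] measure such a shift by the total variation distance $D_{\rm TV}(P,Q)=\frac12\|P-Q\|_1$. In their solution, each client computes a linear sketch whose size does not depend on the domain, and the server adds the sketches. Added noise gives differential privacy for a single occurrence of a single item.

Their example of music listening shows why one may want more. Hiding one play of one song does little for a listener who plays the same artist every day. *Client-level* privacy hides the listener's entire history. It can be derived from item-level privacy by dividing the privacy budget by the length of the history, but the noise then grows with that length.

There is reason to hope for better. Replacing one of $n$ equally weighted clients moves the distance by at most $1/n$, however many items that client holds. We therefore ask whether a client-level private sketch can have size and error that are independent of the domain and of the lengths of the histories. We prove that this is impossible for linear sketches with additive noise, and find the optimal error for two broad classes of summaries. We then show that it becomes possible if each client may discard its own sketch, on an event that almost never occurs.

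### 1.1 Technical overview and contributions

Table 1 lists our results. Errors are additive, and every bound is capped at a constant. Throughout, $n\ge2$, $1/n\le\varepsilon\le1$ and $d\ge7000$, and $c>0$ is a small absolute constant.

**Table 1: Error under client-level privacy**

| Summary | Privacy | Error | Theorem |
|---|---|---|---|
| Linear, $k$ counters, any noise | $\delta\le\varepsilon/12$ | $\Omega(\sqrt{d/k}/(\varepsilon n))$ | 4.1 |
| Linear, any size, log-concave noise | $\delta\le cn^{-3/2}$ | $\Theta(d^{2/3}/(\varepsilon n))$ | 4.6 |
| Any summary of the pooled distribution | pure | $\Theta(\sqrt d\log d/(\varepsilon n))$, if $d\le(\varepsilon n)^{1.9}$ | 4.10 |
| Folded sketch | pure | $O(\log n/(\varepsilon\sqrt n))$ | 5.3 |
| Folded sketch | concentrated | $O(1/(\varepsilon\sqrt n))$ | 5.3 |
| Any summary | pure or concentrated | $\Omega(1/(\varepsilon\sqrt n))$, if $d\ge2n$ | 5.4 |

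**Our contributions.**

- We show that no linear sketch with Laplace, Gaussian or other log-concave noise improves on a full histogram with Laplace noise by more than a constant factor. The exponent $2/3$ arises because such noise reveals only $O(\theta^3)$ information about a symmetric perturbation of relative size $\theta$.
- We construct noise with an oscillating density that attains error $O(\sqrt d\log d/(\varepsilon n))$. In the range given in Table 1, we match this, including the logarithm, for every pure private summary that depends only on the pooled distribution. This covers summaries built by a trusted curator.
- We introduce *folded sketches*, in which clients reduce their counters modulo $2\pi$ and cap the result. They attain error $\alpha$ with $O(1/(\varepsilon\alpha)^2)$ counters under pure privacy, provided that this number is at most $n^{0.9}$. More counters give the rates in Table 1.

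For fixed $\varepsilon$ and $d\ge n^2$, every pure private summary of the pooled distribution thus has constant error, while a folded sketch has error $\tilde O(n^{-1/2})$. This holds although the distance itself depends only on the pooled distributions.

## 2 RELATED WORK

**Federated computation.** The closest work is [6], which states bounds of $\tilde O(\alpha^{-3})$ counters and constant update time for accuracy $\alpha$, with item-level privacy. Our lower bounds apply to its design of a linear sketch with aggregated noise. Its local variant also thresholds each client's histogram, a nonlinear step that Section 4 does not cover. Chen et al. [5] study the communication needed for private frequency estimation under secure aggregation [2]. Clipping a client's contribution is the standard route to client-level privacy [18]. Liu et al. [16] study client-level private learning of a distribution from which all clients sample. Our clients may be arbitrarily heterogeneous.

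**Sketches.** The folded sketch uses Indyk's Cauchy projections [11] and the log-cosine estimator of Kane, Nelson and Woodruff [13]. Pettie and Wang [21] develop such characteristic-function sketches in general. Theorem 4.1 is a simple relative of the non-robustness of linear sketches [10], and uses the sensitivity polytope of [9].

Estimating an $L_1$ norm under Gaussian noise is a classical problem [4, 15], from which we take the idea of priors with matching moments. The identity that removes Laplace noise comes from deconvolution [22]. The logarithm in Section 4.5 has the same origin as the factorization norm of the triangular matrix [14], whose role in privacy is described in [7].

**Privacy.** Stable sketches can be private when the hash is secret [23]. With a public hash, Mir et al. [19] and Pagh and Stausholm [20] give private sketches for distinct counts and set differences that protect one element. The latter adds noise modulo two, a precursor of our noise on the circle. McGregor et al. [17] prove an $\tilde\Omega(\sqrt n)$ error bound for two-party private Hamming distance. Our comparison of correlated and independent inputs follows Hadar et al. [8]. Theorem 5.4 is a variant of these two results, included to certify optimality.

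We know of no earlier dimension-dependent lower bound for our problem that covers arbitrary sketch matrices and noise beyond the Gaussian. Nor do we know of an earlier client-level private sketch for $D_{\rm TV}$ with a public hash and dimension-free error.

## 3 PRELIMINARIES

### 3.1 Federated computation model

Client $\ell$ holds a probability vector $p^{(\ell)}$ on $[d]$, such as its normalized item counts. The *pooled vector* is $x=\sum_{\ell=1}^np^{(\ell)}$, and the pooled distribution is $P=x/n$.

*Definition 3.1 (Summary and error).* A summary $W$ is a randomized function of the clients' data and of public randomness. An estimator receives $W$, the public randomness and a distribution $Q$, and estimates $D_{\rm TV}(P,Q)$. Its *error* is the root mean square error, maximized over the data and $Q$.

Giving $Q$ to the estimator only strengthens a lower bound, since the estimator can then simulate a separate summary of $Q$. It can also convert a noisy linear sketch of $P$ into one of $P-Q$. Our upper bounds use only the sketch of the difference. They therefore also apply when $Q$ is held by $n$ further clients, who negate their messages and receive the same protection.

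*Definition 3.2 (Classes of summaries).* A summary is *pooled* if, given the public randomness, its law depends on the data only through $x$. It is *linear with $k$ counters* if $W=Sx+Z$, where $S\in\mathbb R^{k\times d}$ and the noise $Z$ is independent of the data. Both $S$ and the law of $Z$ may depend on the public randomness. The noise is *log-concave* if it has a log-concave density on the affine hull of its support.

### 3.2 Security and privacy

Two random variables $A,B$ are *$(\varepsilon,\delta)$-close* if $\Pr[A\in E]\le e^\varepsilon\Pr[B\in E]+\delta$ for every event $E$, and likewise with $A$ and $B$ exchanged.

*Definition 3.3 (Client-level privacy).* Two inputs are neighbors if they differ in one client's vector. A summary is *$(\varepsilon,\delta)$-private* if, for every value of the public randomness, its outputs on neighbors are $(\varepsilon,\delta)$-close. It is *pure $\varepsilon$-private* if this holds with $\delta=0$. It is *$\varepsilon$-concentrated* if, instead, the Rényi divergence of each order $\gamma>1$ between these outputs is at most $\gamma\varepsilon^2/2$.

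The last condition is $(\varepsilon^2/2)$-zCDP. Any $(\varepsilon,0)$-close pair satisfies these Rényi bounds [3]. The bounds in turn imply Kullback–Leibler divergence at most $\varepsilon^2/2$. Information is measured in nats.

We treat secure aggregation as revealing only the sum of the messages. Clients are assumed to add their shares of the noise and keep them secret.

Write $g=\lfloor1/\varepsilon\rfloor\ge1/(2\varepsilon)$. Applying the privacy inequality to $g$ successive translates of $Z$ gives the following.

**Fact 3.4.** *If $Sx+Z$ is $(\varepsilon,\delta)$-private, then $Z$ and $Z+gS(p-p')$ are $(1,3\delta/\varepsilon)$-close for all probability vectors $p,p'$.*

## 4 LIMITS OF LINEAR SKETCHES

### 4.1 High-level overview

All of our lower bounds use one family of inputs. In the music example, there are $m$ pairs of artists, and each pair shares a fixed amount $R$ of listening. Formally, let $m\le d/2$ and $R\le n/m$. For $X\in[0,R]^m$, define the distribution $P_X$ by

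$$nP_X=\sum_{i=1}^m\big(X_ie_{2i-1}+(R-X_i)e_{2i}\big)+(n-mR)e_1 .$$

Then

$$D_{\rm TV}(P_X,P_Y)=\frac1n\sum_{i=1}^m|X_i-Y_i|. \tag{1}$$

In this section every client holds $P_X$. For a linear summary we write $u_i=S(e_{2i-1}-e_{2i})$.

Section 4.2 rules out small linear sketches by a geometric argument. For summaries of unlimited size, Section 4.3 reduces the problem to what is revealed about a single pair of items. Sections 4.4 and 4.5 bound this quantity and give matching estimators.

### 4.2 Small linear sketches

**Theorem 4.1.** *Every $(\varepsilon,\delta)$-private linear summary with $k$ counters and $\delta\le\varepsilon/12$ has error $\Omega(\min\{1,\sqrt{d/k}/(\varepsilon n)\})$.*

*Proof.* Let $m=\lfloor d/2\rfloor$ and $R=\min\{n/m,\,g/(2\sqrt{mk})\}$. Draw uniform signs $\sigma_i$, and put $X_i=R(1+\sigma_i)/2$ and $X'_i=R-X_i$. With $Q=P_X$, the inputs $P_X$ and $P_{X'}$ have distances $0$ and $D=mR/n$ from $Q$.

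Fix the public randomness, and let $K$ be the convex hull of the vectors $\pm u_i$. Every point of $K$ has the form $S(p-p')$. By John's theorem [12], the span of $K$ has a Euclidean norm with $|y|\le\|y\|_K\le\sqrt k\,|y|$. Hence $\mathsf E\|\sum_i\sigma_iu_i\|_K^2\le mk$.

By Markov's inequality, the difference $R\sum_i\sigma_iu_i$ of the two sketches lies in $gK$ with probability at least $3/4$. In that case Fact 3.4 shows that the two outputs are $(1,1/4)$-close.

Let $a$ and $a'$ be the probabilities that the estimate falls on the wrong side of $D/2$ for the two inputs. Closeness gives $1-a\le ea'+1/4$, so $a+a'\ge1/4$. Averaging over the signs and the public randomness shows that some fixed input has error $\Omega(D)$. □

The proof also applies when the output is reduced modulo a lattice. Modular arithmetic alone therefore does not give a sketch of dimension-free size.

### 4.3 Correlated and independent references

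Let $(X_i,Y_i)$, $i\in[m]$, be i.i.d. pairs in $[0,R]^2$, and let $Y'$ be an independent copy of $Y$. Define

$$\Gamma=\big|\,\mathsf E|X_1-Y_1|-\mathsf E|X_1-Y'_1|\,\big|.$$

Let $W$ summarize a dataset that is determined by $X$ and has pooled distribution $P_X$. We write $X_{-i}$ for $X$ without its $i$th coordinate.

**Lemma 4.2.** *Suppose that $m\Gamma^2\ge32R^2$, and that $\sum_iI(W;Y_i\mid X_{-i})\le1/8$ for every value of the public randomness. Then the error is at least $m\Gamma/(16n)$.*

*Proof.* Fix the public randomness. The chain rule and the independence of the pairs give

$$I(W;Y)\le\sum_iI(W,X_{-i},Y_{<i};Y_i)=\sum_iI(W;Y_i\mid X_{-i})\le\tfrac18 .$$

By Pinsker's inequality, $(W,Y)$ and $(W,Y')$ are within total variation distance $1/4$. This remains true when the public randomness is included.

Run the estimator with $Q=P_Y$ in one experiment and with $Q=P_{Y'}$ in the other. By (1), the means of the true distance differ by $m\Gamma/n$, and each variance is at most $mR^2/(4n^2)$.

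By Chebyshev's inequality, the true distance is at least $m\Gamma/(4n)$ from its mean with probability at most $4R^2/(m\Gamma^2)\le1/8$. An estimate with error $\alpha$ is that far from the truth with probability at most $4n\alpha/(m\Gamma)$.

Now test between the experiments by comparing the estimate with the midpoint of the means. The two failure probabilities must sum to at least $3/4$. Thus $2\big(1/8+4n\alpha/(m\Gamma)\big)\ge3/4$, which is the claim. □

### 4.4 Log-concave noise

*4.4.1 Symmetric perturbations.* A shift by a fraction $\theta$ of the noise scale typically reveals information of order $\theta^2$. With log-concave noise, a shift of random sign reveals less.

**Lemma 4.3.** *Let $Z$ be log-concave, and let $Z$ and $Z+w$ be $(1,\delta')$-close, with $\delta'<1$. Let $B$ be a uniform bit and $\sigma$ a uniform sign, independent of each other and of $Z$. For $0<\theta\le1$,*

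$$I(Z+B\sigma\theta w;\,B)\le9\theta^3+58\delta'.$$

*Proof.* Closeness forces $w$ to be parallel to the affine hull of the support, so we work in that space. Let $f$ be the density of $Z$, and let $\bar f(z)=\frac12\big(f(z+\theta w)+f(z-\theta w)\big)$. Bounding Kullback–Leibler divergence by $\chi^2$ divergence gives

$$I\le\frac12\int\frac{(f-\bar f)^2}{f+\bar f}. \tag{2}$$

We first remove the region where $f$ is steep. Let $E_\pm=\{z:f(z\pm w)<e^{-2}f(z)\}$. Closeness gives

$$\Pr[Z\in E_\pm]\le e\int_{E_\pm}f(z\pm w)\,dz+\delta'\le e^{-1}\Pr[Z\in E_\pm]+\delta'.$$

So $G=\{f>0\}\setminus(E_+\cup E_-)$ satisfies $\Pr[Z\notin G]\le4\delta'$.

On each line parallel to $w$, the ratios $f(z\pm w)/f(z)$ are monotone on the support, by log-concavity. Hence $G$ meets each such line in an interval. It follows that

$$\Pr[Z\pm\theta w\notin G]\le\Pr[Z\notin G]+\Pr[Z\pm w\notin G]\le(4+4e+1)\delta'\le16\delta'.$$

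Thus $\int_{G^c}\bar f\le16\delta'$.

For $z\in G$, put $r_\pm=f(z\pm\theta w)/f(z)$. Log-concavity gives both $r_\pm\ge e^{-2\theta}$ and $r_+r_-\le1$. Therefore, on $G$,

$$1-2\theta\le\bar f/f\le\cosh2\theta\le1+3\theta^2. \tag{3}$$

The upper bound in (3) is of second order. Since both densities integrate to one, it controls their entire difference:

$$\int|f-\bar f|=2\int(\bar f-f)_+\le6\theta^2+32\delta'.$$

By (3), we also have $|f-\bar f|\le3\theta f$ on $G$. The integral in (2) is thus at most $3\theta(6\theta^2+32\delta')+20\delta'\le18\theta^3+116\delta'$. □

*4.4.2 Lower bound.*

**Lemma 4.4.** *Every $(\varepsilon,\delta)$-private linear summary with log-concave noise and $\delta\le cn^{-3/2}$ has error $\Omega(\min\{1,d^{2/3}/(\varepsilon n)\})$.*

*Proof.* Set

$$m=\min\{\lfloor d/2\rfloor,\lceil2048(\varepsilon n)^{3/2}\rceil\},\qquad \theta=\min\Big\{\frac1{6m^{1/3}},\frac n{2mg}\Big\},$$

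and let $\eta=\theta g$ and $R=2\eta$. With probability $1/2$, let $Y_i=0$ and $X_i=\eta$. Otherwise, let $Y_i=\eta$ and let $X_i$ be uniform on $\{0,2\eta\}$.

Then $|X_i-Y_i|=\eta$ always, whereas $\mathsf E|X_i-Y_i'|=3\eta/4$. So $\Gamma=\eta/4$, and $m\ge2048$ gives $m\Gamma^2\ge32R^2$.

Given $X_{-i}$, the summary is a known translate of $Z+B\sigma\theta w$, where $B=Y_i/\eta$ and $w=gu_i$. Fact 3.4 and Lemma 4.3 give

$$\sum_iI(W;Y_i\mid X_{-i})\le9m\theta^3+174m\delta/\varepsilon\le\tfrac1{24}+O(n^{3/2}\delta)\le\tfrac18$$

when $c$ is small enough. By Lemma 4.2, the error is at least $m\eta/(64n)=\frac1{64}\min\{m^{2/3}g/(6n),1/2\}$. □

Constant error already occurs with histories of moderate length. Take $\delta=0$, $s=\lceil24\sqrt n\,\rceil$, $\eta=1/s$ and $m=\lfloor ns/2\rfloor$, with $n$ large and $d\ge ns$. The same calculation gives constant error, and each $P_X$ can be divided among clients who hold $s$ items each. This version also covers lattice noise whose mass function is the restriction of a log-concave function, provided that the lattice contains each $u_i/s$. Sums then replace the integrals in Lemma 4.3.

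*4.4.3 Matching estimator.* If $Z$ is Laplace with scale $b$ and $F'$ is Lipschitz, two integrations by parts give

$$\mathsf E\big[(F-b^2F'')(z+Z)\big]=F(z). \tag{4}$$

**Lemma 4.5.** *The histogram with independent Laplace noise of scale $b=2/\varepsilon$ is pure $\varepsilon$-private, and admits error $O(d^{2/3}/(\varepsilon n))$.*

*Proof.* A client changes $x$ by at most $2$ in $L_1$, which gives privacy. Subtracting $nQ$ from the summary leaves noisy copies of the values $z_i=n(P_i-Q_i)$.

Let $F(z)=|z|$ for $|z|\ge h$, and $F(z)=z^2/(2h)+h/2$ otherwise. Apply $F-b^2F''$ to each noisy value. By (4), this estimates $|z_i|$ with bias at most $h/2$.

The term $F$ has variance at most $2b^2$, since $F$ is 1-Lipschitz. The term $b^2F''$ equals $b^2/h$ with probability at most $h/b$, and is otherwise zero. Summing over the items gives mean square error at most $d^2h^2/4+d(4b^2+2b^3/h)$. Take $h=bd^{-1/3}$, and divide the estimate by $2n$. □

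Together, the two lemmas give:

**Theorem 4.6.** *For $0\le\delta\le cn^{-3/2}$, the optimal error of $(\varepsilon,\delta)$-private linear summaries with log-concave noise is $\Theta(\min\{1,d^{2/3}/(\varepsilon n)\})$.*

### 4.5 Arbitrary noise and pooled summaries

*4.5.1 Fractions of a client.* Privacy does not say that a change much smaller than one client has a proportionally small effect. For pooled summaries under pure privacy, we may assume this at constant cost.

**Lemma 4.7.** *If a pooled pure $\varepsilon$-private summary has error $\alpha$, then some pooled summary with error at most $e\alpha$ has densities satisfying $f^*_x\le e^{\varepsilon\|x-x'\|_1}f^*_{x'}$ for all pooled vectors $x,x'$.*

*Proof.* Suppose that $\|x-x'\|_1\le2$. The coordinatewise minimum of $x$ and $x'$ has mass at least $n-1$. Distribute mass $n-1$ from it among $n-1$ clients, and give the last client the remainder of $x$ or of $x'$. This realizes $x$ and $x'$ by neighbors.

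Fix the public randomness, and let $f_x$ be the output density with respect to the output law on one fixed input. Subdividing the segment between arbitrary $x$ and $x'$ gives $f_x\le e^{\varepsilon+\varepsilon\|x-x'\|_1/2}f_{x'}$ almost everywhere. Define

$$\tilde f_x(w)=\inf_{x'}e^{\varepsilon\|x-x'\|_1/2}f_{x'}(w),$$

where $x'$ ranges over a countable dense set of pooled vectors. Then $e^{-\varepsilon}f_x\le\tilde f_x\le e^\varepsilon f_x$ almost everywhere.

The logarithms of $\tilde f_x(w)$ and of $\int\tilde f_x$ are both $(\varepsilon/2)$-Lipschitz in $x$. So $f^*_x=\tilde f_x/\int\tilde f_x$ has the required property. As $f^*_x\le e^{2\varepsilon}f_x$, the original estimator loses at most a factor $e^2$ in mean square error. □

*4.5.2 Lower bound.* We now correlate $X_i$ and $Y_i$ at many frequencies. Their effects on the distance add up, while they must share one bound on the information revealed.

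**Lemma 4.8.** *Every pooled pure $\varepsilon$-private summary has error*

$$\Omega\Big(\min\Big\{1,\ \frac{\sqrt d}{\varepsilon n}\log\big(2+\min\{\sqrt d,\ \varepsilon n/\sqrt d\}\big)\Big\}\Big).$$

*Proof.* Pass to the summary of Lemma 4.7. Let $m=\lfloor d/2\rfloor$ and $\Lambda=\min\{\sqrt m,\varepsilon n/\sqrt m\}$. Set

$$N=\max\{1,\lfloor\sqrt{\Lambda/58}\rfloor\},\qquad\lambda=\frac1{2N^2},\qquad R=\min\Big\{\frac1{6\lambda\varepsilon\sqrt m},\frac nm\Big\}.$$

Then $\lambda\sqrt m\ge29$ and $\varepsilon R\le1/2$. If $N>1$, then $R$ equals the first term of its minimum.

Give $[0,\pi]$ the uniform probability measure, under which the functions $\phi_j(u)=\sqrt2\cos ju$ are orthonormal. Let $(X_i,Y_i)=(R/\pi)(U,V)$, where $(U,V)$ has density

$$1+\lambda\sum_{j=1}^Nj\,\phi_j(u)\phi_j(v).$$

This is nonnegative, because $\lambda N(N+1)\le1$. Both of its marginals are uniform.

To compute $\Gamma$, write $|u-v|=u+v-2\int_0^\pi\mathbb 1(u>t)\mathbb 1(v>t)\,dt$. The inner product of $\phi_j$ with $\mathbb 1(\cdot>t)$ is $-\sqrt2\sin(jt)/(\pi j)$. Hence the inner product of $|u-v|$ with $\phi_j(u)\phi_j(v)$ is $-2/(\pi j^2)$, and

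$$\Gamma=\frac{2\lambda R}{\pi^2}H_N\ge\frac{\lambda RH_N}5,\qquad\text{where } H_N=\sum_{j\le N}\frac1j .$$

In particular, $m\Gamma^2\ge(29/5)^2R^2\ge32R^2$.

To bound the information, condition on $W$ and $X_{-i}$, and let $h$ be the posterior density of $U$. By Lemma 4.7, $\log h$ is $(2\varepsilon R/\pi)$-Lipschitz. Since $h$ has mean one, we get $h\le e$ and $|h'|\le2\varepsilon R$.

Put $h_j=\langle h,\phi_j\rangle$. Integration by parts gives $jh_j=-\langle h',\sqrt2\sin(j\,\cdot)\rangle$. Bessel's inequality then gives $\sum_jj^2h_j^2\le4\varepsilon^2R^2$.

The posterior density of $V$ is $1+\lambda\sum_{j\le N}jh_j\phi_j$. Its $\chi^2$ divergence from uniform is therefore at most $4\lambda^2\varepsilon^2R^2$. Summing over $i$,

$$\sum_iI(W;Y_i\mid X_{-i})\le4m\lambda^2\varepsilon^2R^2\le1/9 .$$

Lemma 4.2 gives error $\Omega(m\lambda RH_N/n)$. If $R$ is the first term of its minimum, this is $\Omega(\sqrt m\,H_N/(\varepsilon n))$. Otherwise $N=1$, and it is $\Omega(1)$. □

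*4.5.3 Matching noise.* The kink of $|z|$ is carried by high frequencies, which Laplace noise suppresses. We give the noise density a publicly known oscillation at these frequencies, and let the estimator correlate against it.

**Lemma 4.9.** *There is a pure $\varepsilon$-private linear summary with $2d$ counters and error $O(\sqrt d\log d/(\varepsilon n))$.*

*Proof.* We describe the construction for one item. Different items use independent randomness, both public and private.

Let $j$ range over the odd integers in $[1,d]$. Put $H=\sum_j1/j$ and $a_j=(jH)^{-1/2}$, so that $\sum_ja_j^2=1$. Draw public standard Gaussians $\xi_j,\zeta_j$, and define

$$G(u)=\sum_ja_j(\xi_j\cos ju+\zeta_j\sin ju),\qquad\varphi(u)=\frac12\int_{u-\pi}^u\operatorname{sign}G(v)\,dv .$$

Since $G(u+\pi)=-G(u)$, the function $\varphi$ is $2\pi$-periodic with mean zero. It is 1-Lipschitz, and $|\varphi|\le\pi/2$.

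Let $f_0$ be the density of the sum of a unit Laplace variable and an independent uniform variable on $[0,2\pi]$. Its logarithm is 1-Lipschitz, and it is uniform modulo $2\pi$. So $f_0\cdot(1+\varphi/\pi)$ is a probability density, whose logarithm is $(1+2/\pi)$-Lipschitz.

The summary contains two copies of $\varepsilon x_i/8$. The first has unit Laplace noise, and the second has noise with this new density. A client changes the vector $\varepsilon x/8$ by at most $\varepsilon/4$ in $L_1$. The privacy loss is thus at most $(2+2/\pi)\varepsilon/4\le\varepsilon$.

After subtracting the contribution of $Q$, the server has independent noisy copies $A$ and $B$ of $z=\varepsilon n(P_i-Q_i)/8$. Define

$$\Psi(u)=\sqrt{8\pi}\,H\sum_ja_j(\xi_j\sin ju-\zeta_j\cos ju).$$

Each $G(v)$ is standard Gaussian, so $\mathsf E[\xi_j\operatorname{sign}G(v)]=\sqrt{2/\pi}\,a_j\cos jv$, and similarly for $\zeta_j$. Integrating gives

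$$\mathsf E[\xi_j\varphi(u)]=\sqrt{2/\pi}\,\frac{a_j\sin ju}j,\qquad\mathsf E[\zeta_j\varphi(u)]=-\sqrt{2/\pi}\,\frac{a_j\cos ju}j .$$

The noise in $B$ has density $(1+\varphi/\pi)/(2\pi)$ modulo $2\pi$. Therefore

$$\mathsf E\Psi(B)=\frac1{2\pi^2}\int_0^{2\pi}\mathsf E[\varphi(u)\Psi(z+u)]\,du=\frac4\pi\sum_j\frac{\cos jz}{j^2}.$$

This density is at most $3/2$ times the uniform density, so $\mathsf E\Psi(B)^2\le12\pi H^2$. By the Fourier series of $|z|$ on $[-\pi,\pi]$, the variable $\pi/2-\Psi(B)$ has mean $|z|\pm2/d$ for $z$ in that interval.

Finally, fix a smooth function $\omega:\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-\pi,\pi]$. The function $F(z)=(1-\omega(z))|z|$ has bounded first and second derivatives. Estimate $|z|$ by

$$(F-F'')(A)+(\omega-\omega'')(A)\,\big(\pi/2-\Psi(B)\big).$$

By (4) and independence, this has mean $|z|\pm2/d$ for every real $z$. Its variance is $O(\log^2d)$. Sum over the items and multiply by $4/(\varepsilon n)$. □

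If $d\le(\varepsilon n)^{1.9}$, then $\varepsilon n/\sqrt d\ge d^{1/38}$. Thus:

**Theorem 4.10.** *For $d\le(\varepsilon n)^{1.9}$, the optimal error under pure $\varepsilon$-privacy is $\Theta(\sqrt d\log d/(\varepsilon n))$, both for linear summaries and for all pooled summaries. For $d\ge(\varepsilon n)^2$, it is $\Theta(1)$.*

## 5 FOLDED SKETCHES

### 5.1 The algorithm

Once the hash is known, some client vector can disturb every counter of a small linear sketch. But for any fixed vector, only a few Cauchy projections are large. Reduction modulo $2\pi$ bounds the effect of each large projection, and the log-cosine estimator is unaffected by this reduction. A cap can then exclude the exceptional vectors.

The parameters are a number of counters $k$, a cap $L\ge1$ and an exponent $r\in\{1,2\}$. Set

$$q=\lceil4\pi n\sqrt k\,\rceil,\qquad h=2\pi/q,\qquad\beta^2=\frac{\varepsilon}{2\pi^2L^{1/r}}.$$

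Counters are multiples of $h$ modulo $2\pi$, so they are elements of $\mathbb Z_q$. Write $|v|_\circ$ for the distance from $v$ to $2\pi\mathbb Z$. The public randomness consists of independent standard Cauchy variables $C_{ji}$.

The noise variables $Z_j$ are independent, with mass proportional to $e^{-\beta|z|}$ on $h\mathbb Z$. This discrete Laplace law is a sum of independent differences of Pólya variables, so the clients can generate it in shares [1]. Let $a=\mathsf E\cos Z_j$.

**Algorithm 1: Message of a client holding $p$**

1. Compute $\vartheta_j=\frac1n\sum_iC_{ji}p_i$ for $j\in[k]$.
2. Round each $\vartheta_j$ toward zero to a multiple of $h$, and reduce it modulo $2\pi$ to obtain $v_j$.
3. If $\sum_j(|v_j|_\circ/\pi)^r>L$, replace $v$ by zero.
4. Add a share of $Z$, and submit the result for secure aggregation modulo $2\pi$.

**Algorithm 2: Estimation from the aggregate $W$**

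1. Compute $T=\frac1{ak}\sum_j\cos\big(W_j-\sum_iC_{ji}Q_i\big)$.
2. Clamp $T$ to $[e^{-2},1]$, and return $-\frac12\ln T$.

If $Q$ is held by $n$ further clients, they submit $-v$, and the subtraction takes place inside the aggregation.

### 5.2 Privacy

**Lemma 5.1.** *The aggregate is pure $\varepsilon$-private when $r=1$, and $\varepsilon$-concentrated when $r=2$. Moreover, $a\ge\beta^2/2$.*

*Proof.* Summing two geometric series shows that $Z_j\bmod2\pi$ has mass proportional to $\cosh(\beta(z-\pi))$ at each grid point $z\in[0,2\pi)$. The logarithm of this function is continuous on the circle, with slope at most $\beta\tanh(\beta\pi)\le\pi\beta^2$.

Replacing a message $v$ by $v'$ therefore gives $(\varepsilon_j,0)$-close values of counter $j$, where $\varepsilon_j=\pi\beta^2|v_j-v'_j|_\circ$. For every hash and every input, the cap ensures

$$\Big(\sum_j\varepsilon_j^r\Big)^{1/r}\le\pi\beta^2\cdot2\pi L^{1/r}=\varepsilon .$$

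The counters have independent noise. For $r=1$, add their privacy losses. For $r=2$, add their Rényi bounds $\gamma\varepsilon_j^2/2$.

Another geometric series gives

$$a=\frac{\sinh^2(\beta h/2)}{\sinh^2(\beta h/2)+\sin^2(h/2)}\ge\frac{\beta^2}{\beta^2+1}\ge\frac{\beta^2}2 .\qquad\square$$

### 5.3 Accuracy, space and time

**Lemma 5.2.** *Let $\mu_1=k(1+\ln n)/n$ and $\mu_2=2k/n$. If $(e\mu_r/L)^L\le n^{-4}$ and $k\le n^3$, then the error is $O(L^{1/r}/(\varepsilon\sqrt k))$.*

*Proof.* First ignore the rounding and the cap. The arguments of the cosines are then $\sum_iC_{ji}(P_i-Q_i)+Z_j$. These are independent, and the first term is Cauchy with scale $2D_{\rm TV}(P,Q)$. So $T$ has mean $e^{-2D_{\rm TV}(P,Q)}$ and variance at most $1/(a^2k)$.

Rounding at most $2n$ messages changes each argument by at most $2nh\le1/\sqrt k$. The last step of Algorithm 2 is $(e^2/2)$-Lipschitz. Without the cap, the error is therefore at most $e^2/(a\sqrt k)$.

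It remains to bound the effect of the cap. Whatever a client holds, its values $\vartheta_j$ are independent Cauchy variables of scale $1/n$. Hence $\Pr[|v_j|_\circ/\pi>t]\le\min\{1,1/(nt)\}$. Integrating over $t\in[0,1]$ shows that the sum in step 3 has mean at most $\mu_r$.

The terms of this sum are independent and lie in $[0,1]$. By the Chernoff bound, it exceeds $L$ with probability at most $(e\mu_r/L)^L\le n^{-4}$. So some client is capped with probability at most $2n^{-3}$. Since the estimate lies in $[0,1]$, this adds at most $2n^{-3}$ to the mean square error. Lemma 5.1 completes the proof. □

**Theorem 5.3.** *For every $d$, folded sketches with $O(\log n)$ bits per counter achieve the following in one round of secure aggregation:*

1. *Pure $\varepsilon$-privacy and error $O(1/(\varepsilon\sqrt k))$, for any $k\le n^{0.9}$.*
2. *Pure $\varepsilon$-privacy and error $O(\log n/(\varepsilon\sqrt n))$, with $k=n$.*
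3. *$\varepsilon$-concentrated privacy and error $O(1/(\varepsilon\sqrt n))$, with $k=O(n\log n)$.*

*Proof.* We apply Lemmas 5.1 and 5.2. For the first claim, take $r=1$ and $L=80$. Since $1+\ln n\le20n^{0.05}$, we have $e\mu_1/L\le n^{-0.05}$.

For the other two, take $L=8(1+\ln n)$. Use $r=1$ and $k=n$ for the second, and $r=2$ and $k=\lfloor n(1+\ln n)/2\rfloor$ for the third. In both cases $(e\mu_r/L)^L\le(e/8)^L\le n^{-8}$. □

Two snapshots may also be released separately, each with its own noise, and subtracted later. The proof then holds with $a^2$ in place of $a$. For example, the first bound becomes $O(1/(\varepsilon^2\sqrt k))$.

A client can maintain its unnormalized projections under insertions and deletions, and fold them only when it reports. Each update touches $k$ counters, so we do not retain the constant update time of [6].

### 5.4 Optimality

**Theorem 5.4.** *For $d\ge2n$, every $\varepsilon$-concentrated summary, and hence every pure $\varepsilon$-private summary, has error $\Omega(\min\{1,1/(\varepsilon\sqrt n)\})$.*

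*Proof.* Take $m=n$, $R=1$ and uniform bits $X_i$. Client $i$ holds item $2i-1$ if $X_i=1$, and item $2i$ otherwise. Put $\sigma_i=2X_i-1$.

Fix $X_{-i}$ and the public randomness, and let $f_0,f_1$ be the two output densities. Then

$$\mathsf E\big[\mathsf E[\sigma_i\mid W,X_{-i}]^2\big]=\int\frac{(f_1-f_0)^2}{2(f_0+f_1)}\le\int(\sqrt{f_1}-\sqrt{f_0})^2\le{\rm KL}(f_1\|f_0)\le\frac{\varepsilon^2}2. \tag{5}$$

First let $Q$ be given by independent uniform signs $\tau$. The distance is $1/2-\langle\sigma,\tau\rangle/(2n)$. The expected posterior variance of $\langle\sigma,\tau\rangle$ is $\sum_i\mathsf E\,\mathsf{Var}(\sigma_i\mid W)$. By (5) and Jensen's inequality, this is at least $n/2$. So the error is at least $1/\sqrt{8n}$, which suffices unless $\varepsilon\le1/23$ and $n\ge128$.

In that remaining case, let $\lambda=\min\{1,1/(2\varepsilon\sqrt n)\}$, and let the bit $Y_i$ agree with $X_i$ with probability $(1+\lambda)/2$. Then $\Gamma=\lambda/2$ and $n\Gamma^2\ge32$. The $\chi^2$ bound and (5) give $I(W;Y_i\mid X_{-i})\le\lambda^2\varepsilon^2/2\le1/(8n)$. By Lemma 4.2, the error is at least $\lambda/32$. □

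This bound concerns summaries that are built without knowledge of $Q$. A trusted party holding both populations could instead release the single distance with error $O(1/(\varepsilon n))$.

## 6 CONCLUDING REMARKS

The dimension-free guarantees of linear data shift sketches do not survive the move to client-level privacy with a public hash. Log-concave noise forces error of order $d^{2/3}/(\varepsilon n)$ until the error becomes constant. Under pure privacy, even arbitrary processing of the pooled distribution leaves a polynomial dependence on $d$. Folding and capping at the clients removes this dependence, and needs only Pólya noise and one secure sum.

Two questions remain. Under pure privacy, a factor of $\log n$ separates Theorems 5.3 and 5.4. It would also be useful to combine the client-level guarantee with constant update time and hash functions of limited independence.
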